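# EDGE EXPANSION AND THE CAPACITY VIOLATION NEEDED TO ROUND TWO CROSSING SUBMODULAR FLOW SYSTEMS

Claude

*Autonomous unpublished manuscript*

Throughout, $D=(V,A)$ is a weakly connected digraph with at least two vertices, possibly with parallel arcs. A family $\mathcal C\subseteq 2^V$ is *crossing* if it contains $U\cap W$ and $U\cup W$ whenever $U,W\in\mathcal C$ intersect and do not cover $V$. A function $f$ on $\mathcal C$ is *crossing submodular* if $f(U\cap W)+f(U\cup W)\le f(U)+f(W)$ for all such pairs. For $y\in\mathbb R^A$, define $\partial y\in\mathbb R^V$ by $\partial y(v)=y(\delta^+(v))-y(\delta^-(v))$, so that $\partial y(U)=y(\delta^+(U))-y(\delta^-(U))$.

An *instance* on $D$ consists of crossing families $\mathcal C_1,\mathcal C_2$, crossing submodular functions $f_i:\mathcal C_i\to\mathbb Z$, and capacities $\ell\le u$ in $\mathbb Z^A$. We write $[\ell,u]=\{y:\ell\le y\le u\}$, and we let $P\subseteq\mathbb R^A$ be the solution set of
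$$
\partial y(U)\le f_i(U),\qquad \forall U\in\mathcal C_i,\quad i=1,2. \tag{1}
$$

Without the capacities, this system is well behaved.

**Theorem 1** (Abdi, Cornuéjols and Zambelli, 2023, [1])**.** *For every instance on a weakly connected digraph, (1) is totally dual integral. In particular, $P$ is an integral polyhedron.*

The same authors showed that $P\cap[\ell,u]$ can have fractional vertices. Abdi conjectured that these vertices are always half-integral, but this fails too.

**Theorem 2** (Goemans and Pan, [3])**.** *There is an instance on a weakly connected digraph for which $P\cap[\ell,u]$ is not half-integral.*

The construction in [3] adds arcs to make a digraph weakly connected and then holds these arcs at their capacities, where they can no longer absorb rounding errors. This suggests a question: *how much room do the arcs of a given digraph need before integrality, or half-integrality, is restored?* In this note, we show that the answer is given by edge expansion.

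Let $\delta(U)=\delta^+(U)\cup\delta^-(U)$ and $\mu(U)=\min\{|U|,|V\setminus U|\}$. The *edge expansion* of $D$ is
$$
h(D)=\min_{\emptyset\ne U\subsetneq V}\frac{|\delta(U)|}{\mu(U)}.
$$
Call $r\in\mathbb R^A_{\ge0}$ *expanding* if $r(\delta(U))\ge\mu(U)$ for all $U\subseteq V$. Thus $k\mathbf 1$ is expanding exactly when $k\ge1/h(D)$. For a positive integer $q$ and $r\in\mathbb Z^A_{\ge0}$, put
$$
H_q(r)=\operatorname{conv}\Big(P\cap\big[\ell-\tfrac1q r,\ u+\tfrac1q r\big]\cap\tfrac1q\mathbb Z^A\Big).
$$
Only the capacities are relaxed here, and both submodular flow systems are kept. In this notation, Abdi's conjecture was that $P\cap[\ell,u]=H_2(\mathbf 0)$.

Our first result determines exactly when $H_q(r)$ always agrees with $P$ around the original box.

**Theorem 3.** *Let $D$ be a weakly connected digraph, $q$ a positive integer, and $r\in\mathbb Z^A$ with $r\ge\mathbf 1$. The following are equivalent.*

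(i) *The vector $r$ is expanding.*

(ii) *For every instance on $D$, there is $\varepsilon>0$ such that $P\cap[\ell-\varepsilon\mathbf 1,u+\varepsilon\mathbf 1]\subseteq H_q(r)$.*

Little room is saved by taking $\varepsilon=0$, or even by asking for just one solution.

**Theorem 4.** *Let $D$ be a weakly connected digraph, $q$ a positive integer, and $r\in\mathbb Z^A_{\ge0}$.*

(a) *If $r$ is expanding, then $P\cap[\ell,u]\subseteq H_q(r)$ for every instance on $D$.*

(b) *If $P\cap[\ell,u]\subseteq H_q(r)$ for every instance on $D$, then $r+q\mathbf 1$ is expanding.*

(c) *If $H_q(r)\ne\emptyset$ for every instance on $D$ with $P\cap[\ell,u]\ne\emptyset$, then $2(r+q\mathbf 1)$ is expanding.*

For example, if $h(D)\ge1$, then every point of $P\cap[\ell,u]$ is a convex combination of half-integral solutions of (1) that violate no capacity by more than $1/2$.

Finally, $\lceil1/h(D)\rceil/q$ is the exact computational threshold, for every value of the expansion and every $q$.

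**Theorem 5.** *Let $q$ be a fixed positive integer.*

(a) *Suppose we are given $c\in\mathbb Q^A$ and an instance on a weakly connected digraph $D$ with $P\cap[\ell,u]\ne\emptyset$, together with a separation oracle for (1) and a bound on $|f_1|$ and $|f_2|$. Then one can find in polynomial time a point $z\in P\cap\frac1q\mathbb Z^A$ that violates no capacity by more than $\lceil1/h(D)\rceil/q$ and satisfies*
$$
c^{\mathrm T}z\le\min\{c^{\mathrm T}y:y\in P\cap[\ell,u]\}.
$$

(b) *Fix a rational $\eta>0$ and let $k=\lceil1/\eta\rceil$. Among instances with $h(D)=\eta$, it is NP-hard to distinguish those where $P\cap[\ell,u]$ contains an integral point from those where $H_q((k-1)\mathbf 1)=\emptyset$. This holds even if $\mathcal C_1$ and $\mathcal C_2$ are explicitly given partitions of $V$.*

In particular, it is NP-hard to find a half-integral point of $P\cap[\ell,u]$, even when an integral point is promised and the expansion is an arbitrarily large constant.

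The closest earlier positive result is [1, Theorem 3(b)]. It finds an integral point of $[\ell,u]$ on every nonempty face of $P$, provided that
$$
\min_{i=1,2}f_i(U)\le u(\delta^+(U))-\ell(\delta^-(U)),\qquad \forall\,\emptyset\ne U\subsetneq V, \tag{2}
$$
where $f_i=+\infty$ outside $\mathcal C_i$. Our theorems assume no relation between the functions and the capacities. Additive violations have also been studied for neighboring problems. Király, Lau and Singh [5] round a single 0–1 submodular flow with degree bounds. Linhares, Olver, Swamy and Zenklusen [6] show that small additive violations are NP-hard to obtain for the intersection of three matroids.

Swamy, Traub, Vargas Koch and Zenklusen [8], extending a technique of Linhares and Swamy, make a face-preserving rounding also preserve cost by replacing its error body $R$ with $R-R$. Applied to a box of arc errors, this doubles the violation. Lemma 7 below also works with differences of errors, but it takes them at the vertices, where they cause no loss.

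For the proofs, let
$$
Q=\{x\in\mathbb R^V: x(V)=0,\ x(U)\le f_i(U)\ \ \forall U\in\mathcal C_i,\ i=1,2\},
$$
so that $y\in P$ if and only if $\partial y\in Q$. We use two classical facts.

* **(F1)** The intersection of $Q$ with any box with integral bounds is an integral polytope. This is the submodular intersection theorem for crossing families; see [7, Theorem 49.8] or [1, Theorem 5].
* **(F2)** Let $d\in\mathbb R^V$ with $d(V)=0$, and let $a\le b$ in $\mathbb R^A$. The polytope $\{g\in[a,b]:\partial g=d\}$ is nonempty if and only if $d(U)\le b(\delta^+(U))-a(\delta^-(U))$ for all $U\subseteq V$. It is integral if $a,b,d$ are integral. This is the theorem of Gale and Hoffman; see [7, Chapter 11].

By (F2), for every $r\in\mathbb Z^A_{\ge0}$,
$$
z\in[\ell-r,u+r]\ \text{ and }\ \partial z\in Q\cap\mathbb Z^V\quad\Longrightarrow\quad z\in H_1(r). \tag{3}
$$
Multiplying $f_1,f_2,\ell,u$ by $q$ turns $P$ into $qP$, and the set $H_1(r)$ of the new instance is $q$ times the set $H_q(r)$ of the old one. It therefore suffices to prove the positive statements for $q=1$. Absolute values and roundings of vectors are taken coordinatewise.

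**Lemma 6.** *Let $r\in\mathbb R^A_{\ge0}$ be expanding, and let $d\in[-1,1]^V$ with $d(V)=0$. Then $d=\partial g$ for some $g$ with $|g|\le r$.*

*Proof.* We have $d(U)\le|U|$ and $d(U)=-d(V\setminus U)\le|V\setminus U|$. Hence $d(U)\le r(\delta(U))$, and (F2) applies with $a=-r$ and $b=r$. □

By (F1) and Lemma 6, we can round $\partial y$ within $Q$ and route the rounding error through $D$. To write $y$ as a convex combination, however, the correcting flows must average to zero on every arc, whereas arbitrary choices only average to a circulation. We remove this circulation by symmetrizing.

**Lemma 7.** *Let $r\in\mathbb R^A_{\ge0}$ be expanding, let $y\in P$, and let $x=\partial y$. Suppose that $x=\sum_{i=1}^N\lambda_ix^i$ is a convex combination, with all $\lambda_i>0$, of integral points $x^i\in Q\cap[\lfloor x\rfloor,\lceil x\rceil]$. Then there are $y^1,\dots,y^N\in\mathbb R^A$ such that*
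$$
\partial y^i=x^i,\qquad |y^i-y|\le(1-\lambda_i)r,\qquad \sum_{i=1}^N\lambda_iy^i=y.
$$

Such a decomposition of $x$ always exists by (F1).

*Proof.* The points $x^i$ lie in a common unit cube and have coordinate sum zero. For $i<j$, Lemma 6 thus gives $g^{ij}$ with $\partial g^{ij}=x^i-x^j$ and $|g^{ij}|\le r$. Put $g^{ji}=-g^{ij}$ and $g^{ii}=\mathbf 0$, and define
$$
y^i=y+\sum_{j=1}^N\lambda_jg^{ij}.
$$
Then $\partial y^i=x+\sum_j\lambda_j(x^i-x^j)=x^i$ and $|y^i-y|\le\sum_{j\ne i}\lambda_jr$. Finally, $\sum_{i,j}\lambda_i\lambda_jg^{ij}=\mathbf 0$ by antisymmetry. □

For the lower bounds, we use families of disjoint sets, as in [3]. Any function on a partition of $V$ is crossing submodular. If its values sum to zero, then every $x\in Q$ satisfies all the corresponding inequalities with equality, because $x(V)=0$.

**Lemma 8.** *Let $U\subseteq V$ with $1\le|U|\le|V|/2$. There are partitions $\mathcal C_1,\mathcal C_2$ of $V$ and a vector $d\in\{0,\pm1\}^V$, equal to $1$ on $U$, such that $Q=\{td:t\in\mathbb R\}$ when $f_1$ and $f_2$ are identically zero.*

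*Proof.* Write $U=\{a_1,\dots,a_s\}$ and choose distinct $b_1,\dots,b_s\notin U$. Let $\mathcal C_1$ contain the pairs $\{a_j,b_j\}$ and let $\mathcal C_2$ contain the pairs $\{b_j,a_{j+1}\}$, with indices modulo $s$. Complete both families to partitions using singletons. The resulting equations define the line spanned by the vector that is $1$ at each $a_j$, is $-1$ at each $b_j$, and is $0$ elsewhere. □

*Proof of Theorem 3.* Assume (ii), and let $U$ have size $s$ with $1\le s\le|V|/2$. Take the system of Lemma 8 with $\ell=u=\mathbf 0$. As $D$ is weakly connected, $d=\partial g$ for some $g$. By (ii), a small positive multiple of $g$ lies in $H_q(r)$. So some $z\in P\cap\frac1q\mathbb Z^A$ with $|z|\le r/q$ has $\partial z=td$ with $t>0$. Since $t$ is a coordinate of $\partial z$, we have $t\ge1/q$. Therefore
$$
s/q\le ts=\partial z(U)\le r(\delta(U))/q,
$$
which proves (i).

Now assume (i), take $q=1$, and write $H=H_1(r)$. Let $y\in P\cap[\ell,u]$ and $x=\partial y$. The points $y^i$ of Lemma 7 lie in $H$ by (3), so $y\in H$. We claim that an inequality $w^{\mathrm T}z\le\beta$ that is valid for $H$ and tight at $y$ is valid for $P$.

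Such an inequality is tight at $y^1$. Since $\lambda_1>0$ and $r\ge\mathbf 1$, the point $y^1$ is interior to $[\ell-r,u+r]$. If $\partial g=\mathbf 0$, then (3) gives $y^1\pm\theta g\in H$ for small $\theta>0$. Hence
$$
w^{\mathrm T}g=0\quad\text{whenever }\partial g=\mathbf 0. \tag{4}
$$

Let $y'\in P$. The point $x$ is interior to the box $B=[\lceil x\rceil-\mathbf 1,\lfloor x\rfloor+\mathbf 1]$, so $x+\theta(\partial y'-x)\in Q\cap B$ for small $\theta>0$. By (F1), this point is a convex combination $\sum_j\nu_j\hat x^j$ of integral points of $Q\cap B$. We have $|\hat x^j-x|\le\mathbf 1$, so Lemma 6 gives $g^j$ with $\partial g^j=\hat x^j-x$ and $|g^j|\le r$. By (3), $y+g^j\in H$, and thus $w^{\mathrm T}g^j\le0$. The vectors $\theta(y'-y)$ and $\sum_j\nu_jg^j$ have the same image under $\partial$. It follows from (4) that
$$
\theta\,w^{\mathrm T}(y'-y)=\sum_j\nu_jw^{\mathrm T}g^j\le0,
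$$
which proves the claim.

Describe the polytope $H$ by finitely many inequalities. By the claim, those that are not valid for $P$ hold strictly on $P\cap[\ell,u]$. The compact sets $P\cap[\ell-\varepsilon\mathbf 1,u+\varepsilon\mathbf 1]$ decrease to $P\cap[\ell,u]$ as $\varepsilon\to0$, so they satisfy these inequalities for small $\varepsilon>0$. They also satisfy the remaining inequalities, being subsets of $P$. This proves (ii). □

A cut $\delta(U)$ with $\emptyset\ne U\subsetneq V$ is a *bond* if both $U$ and $V\setminus U$ induce weakly connected subdigraphs.

**Lemma 9.** *If $r\in\mathbb R^A_{\ge0}$ satisfies $r(\delta(U))\ge\mu(U)$ for every bond $\delta(U)$, then $r$ is expanding.*

*Proof.* Any cut $\delta(U)$ is a disjoint union of bonds $\delta(U_1),\dots,\delta(U_N)$, where we may take $|U_j|=\mu(U_j)$. The set $U_1\triangle\cdots\triangle U_N$ defines the same cut as $U$, so by weak connectivity it equals $U$ or $V\setminus U$. Hence $\mu(U)\le\sum_j|U_j|\le\sum_jr(\delta(U_j))=r(\delta(U))$. □

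*Proof of Theorem 4.* Part (a) follows from Lemma 7 and (3).

For (b) and (c), Lemma 9 allows us to consider only a bond $\delta(U)$, with $s=|U|\le|V|/2$. Take the system of Lemma 8 and an integer $j\ge0$. Choose a spanning tree with exactly one arc in $\delta(U)$, and let $g$ be the flow supported on this tree with $\partial g=(j/s)d$. That one arc carries $\pm j$, so $g$ is integral on $\delta(U)$.

Put $\ell=\lfloor g\rfloor$ and $u=\lceil g\rceil$. Then $g\in P\cap[\ell,u]$, and $\ell=u=g$ on $\delta(U)$. Consequently, every $z\in H_q(r)\cap\frac1q\mathbb Z^A$ has $\partial z=td$ for some $t\in\frac1q\mathbb Z$ with
$$
|ts-j|\le r(\delta(U))/q. \tag{5}
$$

For (b), take $j=1$. Since $g\in H_q(r)$, some such $z$ has $t>0$, and hence $t\ge1/q$. By (5),
$$
r(\delta(U))\ge s-q. \tag{6}
$$
For (c), take $j=\lfloor s/(2q)\rfloor$. Some such $z$ exists, and $|ts-j|\ge j$ for all $t\in\frac1q\mathbb Z$. By (5), $r(\delta(U))\ge qj>s/2-q$. Both statements follow, since $\delta(U)\ne\emptyset$. □

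The hardness proof needs a lemma in the spirit of the combinatorial gap theorem of Barto and Kozik [2]. The idea of reducing through partial solutions on all small sets is taken from their work. We give a direct proof of the case we need. Two partial colorings *conflict* if they differ at a vertex where both are defined.

**Lemma 10.** *For every positive integer $s$, there is an integer $m\ge s$ with the following property. Let $G$ be a graph that is not $3$-colorable, and suppose that a proper $3$-coloring $\sigma_S$ of $G[S]$ is given for each $S\subseteq V(G)$ with $|S|\le m$. Then some $s$ of these colorings conflict pairwise.*

*Proof.* Let $m_0=0$, $m_{i+1}=9m_i+2$ and $m=m_s$. Call a map $\tau:W\to\{1,2,3\}$, with $W\subseteq V(G)$, *$i$-good* if for every $W'\subseteq V(G)$ with $|W'|\le m_i$, some $\sigma_S$ with $S\supseteq W\cup W'$ extends $\tau$. An $i$-good map is a proper coloring of $G[W]$, and its restrictions are $i$-good. The empty map is $s$-good.

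We show that every $(i+1)$-good map $\tau:W\to\{1,2,3\}$ has two conflicting $i$-good extensions. First, for each edge $vv'$, one of the at most nine extensions of $\tau$ to $W\cup\{v,v'\}$ is $i$-good. Otherwise, choose for each extension a set of size at most $m_i$ witnessing its failure, and let $W'$ be the union of these sets and $\{v,v'\}$. Then $|W'|\le m_{i+1}$, so some $\sigma_S$ with $S\supseteq W\cup W'$ extends $\tau$. This contradicts the choice of the witness for the restriction of $\sigma_S$ to $W\cup\{v,v'\}$.

Suppose now that for every vertex $v$, the map $\tau$ has at most one $i$-good extension to $W\cup\{v\}$. Color $v$ according to that extension, or arbitrarily if there is none. By the previous paragraph, this is a proper $3$-coloring of $G$, a contradiction. So $\tau$ has two conflicting $i$-good extensions.

Branching $s$ times from the empty map, we obtain $2^s\ge s$ pairwise conflicting $0$-good maps. Each of them is extended by some $\sigma_S$. □

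*Proof of Theorem 5.* For (a), take $q=1$. By the ellipsoid method, compute a vertex $y$ of $P\cap[\ell,u]$ minimizing $c^{\mathrm T}y$. Then write $x=\partial y$ as a convex combination of at most $|V|$ vertices $x^i$ of $Q\cap[\lfloor x\rfloor,\lceil x\rceil]$. Both steps take polynomial time [4, Theorems 6.4.9 and 6.5.11]. Here the oracle for (1) also separates over $Q$, since any vector with coordinate sum zero can be routed along a spanning tree. The $x^i$ are integral by (F1).

For $\kappa=0,1,2,\dots$ and each $i$, solve the minimum cost flow problem
$$
\min\{c^{\mathrm T}z:\ \partial z=x^i,\ \ z\in[\ell-\kappa\mathbf 1,u+\kappa\mathbf 1]\cap\mathbb Z^A\},
$$
and stop at the first solution of cost at most $c^{\mathrm T}y$. When $\kappa=\lceil1/h(D)\rceil\le|V|$, Lemma 7 applies with $r=\kappa\mathbf 1$, and some $y^i$ has $c^{\mathrm T}y^i\le c^{\mathrm T}y$. By (F2), the algorithm has stopped by then. It does not need to compute $h(D)$.

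For (b), since $1/\eta>k-1$, we can fix positive integers $p$ and $s$ with
$$
p/s=\eta,\qquad s>q+p(k-1). \tag{7}
$$
Take $m$ from Lemma 10. We reduce from $3$-colorability of a graph $G$. By adding vertices, we may assume that $G$ has at least $m$ isolated vertices. Let $\mathcal S$ be the family of subsets of $V(G)$ of size at most $m$. We may also assume that $G[S]$ is $3$-colorable for every $S\in\mathcal S$, as this can be tested in polynomial time.

For $S\in\mathcal S$, let $\Lambda_S$ be the set of proper $3$-colorings of $G[S]$, and let $\Lambda=\bigcup_S\Lambda_S$. A *clique* is a set of $s$ pairwise conflicting members of $\Lambda$. There is at least one clique, because the $m$ isolated vertices have $3^m\ge s$ colorings. Let $n_\sigma$ be the number of cliques containing $\sigma$.

The ground set $V$ consists of a vertex $o$ and, for each $\sigma\in\Lambda$, vertices $a_{\sigma,0},\dots,a_{\sigma,n_\sigma}$ and $b_{\sigma,1},\dots,b_{\sigma,n_\sigma}$. The partitions and their functions are as follows.

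* The parts of $\mathcal C_1$ are the sets $\{a_{\sigma,0}:\sigma\in\Lambda_S\}$ for $S\in\mathcal S$, with value $1$; the pairs $\{b_{\sigma,j},a_{\sigma,j}\}$ for $1\le j\le n_\sigma$, with value $0$; and $\{o\}$, with value $-|\mathcal S|$.
* The parts of $\mathcal C_2$ are the pairs $\{a_{\sigma,j-1},b_{\sigma,j}\}$ for $1\le j\le n_\sigma$ and the set of all remaining vertices, each with value $0$.

The values sum to zero in each partition. Hence $x\in Q$ if and only if $x(o)=-|\mathcal S|$ and there are numbers $t_\sigma$ such that
$$
x(a_{\sigma,j})=t_\sigma,\qquad x(b_{\sigma,j})=-t_\sigma,\qquad \sum_{\sigma\in\Lambda_S}t_\sigma=1 \tag{8}
$$
for all applicable $\sigma$, $j$ and $S$.

For each clique $K$, form a set $U_K$ by taking one vertex $a_{\sigma,j}$ with $j\ge1$ for each $\sigma\in K$, using each such vertex exactly once. Build a tree on $V$ as follows. Each $U_K$ spans a star whose center is adjacent to $o$, and every vertex other than $o$ that lies in no $U_K$ is a leaf adjacent to $o$. Obtain $D$ by replacing each tree edge with $p$ parallel arcs directed toward $o$. In each cut $\delta^+(U_K)$, give one arc the bounds $[0,1]$ and the other $p-1$ arcs the bounds $[0,0]$. Give all remaining arcs the bounds $[-1,1]$.

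Since $m$, $s$ and $p$ are constants, the construction takes polynomial time. The bonds of $D$ are its classes of $p$ parallel arcs. We have $|V|\ge2s$, so the smaller side of a bond has size $1$ or $s$, and the size $s$ occurs. By Lemma 9, $h(D)=p/s=\eta$.

Suppose that $G$ has a proper $3$-coloring. Put $t_\sigma=1$ if $\sigma$ is a restriction of it, and $t_\sigma=0$ otherwise. This defines an integral $x\in Q$ by (8). No two restrictions conflict, so $x(U_K)\in\{0,1\}$ for every clique $K$. Also, $|x(v)|\le1$ for all $v\ne o$. Routing $x$ along the tree therefore gives an integral point of $P\cap[\ell,u]$.

Suppose that $G$ is not $3$-colorable, and that $H_q((k-1)\mathbf 1)$ is nonempty. Then it contains some $z\in\frac1q\mathbb Z^A$. The numbers $t_\sigma$ associated with $\partial z$ are multiples of $1/q$, so by (8) each $\Lambda_S$ contains a coloring $\sigma_S$ with $t_{\sigma_S}\ge1/q$. By Lemma 10, some $s$ of these colorings form a clique $K$. Then
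$$
\frac sq\le\partial z(U_K)=z(\delta^+(U_K))\le1+\frac{p(k-1)}q,
$$
which contradicts (7). □

*Remark.* Lemma 7 also applies when no violation is allowed. If $y\in P\cap[\ell,u]$ and the slack vector $\min\{y-\ell,u-y\}$ is expanding, then the points $y^i$ stay in $[\ell,u]$, so $y$ lies in the integer hull of $P\cap[\ell,u]$ by (3). For instance, if $h(D)\ge2$ and $\frac12\mathbf 1\in P$, then $\frac12\mathbf 1$ is a convex combination of $0$–$1$ solutions of (1).

The proof of Lemma 7 only needs the differences $x^i-x^j$ to be routable. Under the cut condition (2) of [1], we have
$$
(x^i-x^j)(U)=x^i(U)+x^j(V\setminus U)\le(u-\ell)(\delta(U)).
$$
Hence (2) implies $P\cap[\ell,u]\subseteq H_1(u-\ell)$, whatever the expansion of $D$. This complements [1, Theorem 3(b)] with a guarantee for arbitrary arc costs.

Finally, the characterization in Theorem 3 is exact, but for $\varepsilon=0$ a small gap remains. By Theorem 4, the least $k$ such that $P\cap[\ell,u]\subseteq H_1(k\mathbf 1)$ for all instances on $D$ is $\lceil1/h(D)\rceil-1$ or $\lceil1/h(D)\rceil$. Both values occur. The first holds for every oriented tree, where the points $y^i$ of Lemma 7 are themselves integral and differ from $y$ by less than $1/h(D)$ on each arc. The second holds for any orientation of $K_4$, where $h(D)=2$ and (6) excludes $k=0$. We do not know whether the necessary condition (6) with $q=1$, namely $r(\delta(U))\ge\mu(U)-1$ for every bond, always implies $P\cap[\ell,u]\subseteq H_1(r)$.
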